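# Villani Regularization Can Make Classification by SGD Exponentially Slow on Two Layer Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopalani, Jha and Mukherjee analyzed SGD on the logistic loss of depth-2 sigmoid and tanh nets whose regularizer exceeds a width-independent threshold $\lambda_c$. They asked when their guarantee extends to the classification error. We determine how far such an extension can go on linearly separable data with margin $\gamma$. On an explicit data set, for every $\lambda\ge C\gamma^2\lambda_c$, both small-step mini-batch SGD and continuous time SGD misclassify a constant fraction of the data at all times up to $\exp(c/\gamma^2)$. The bound tolerates exponentially large widths. It covers every outer layer, temperature and Gaussian initialization, once the data set is polynomially large in their scales. The threshold $\gamma^2\lambda_c$ is optimal up to a constant factor, and so is the exponent in continuous time.

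## 1 Introduction

A classifier is trained on a smooth regularized loss, but it is judged by its mistakes. A regularizer that is added for the sake of a convergence proof therefore has to be checked against the classification error.

Gopalani, Jha and Mukherjee (2024) considered depth-2 nets with a fixed outer layer $a$. They showed that the logistic loss is a Villani function when the Frobenius regularizer exceeds a threshold $\lambda_c\asymp\|a\|_2^2$, and from this they derived guarantees on the regularized loss at any width. Their experiments, on linearly separable data with a margin and on MNIST, suggested that this much regularization may cost no accuracy. They left it open to extend the guarantees to the classification error.

One might expect to refute such an extension by showing that the regularized loss is simply the wrong objective. That argument is unavailable. When $a$ is small, $\lambda_c$ is small enough to let the gates saturate, and we show that a suitable Gibbs measure then classifies every data set with a margin accurately. A bad local minimum does not settle the matter either, because the initialization and the temperature might be tuned to avoid it. We show that on one explicit family of data such tuning does not help.

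**Theorem 1.1 (Informal Statement of the Results of Section 3).** *Fix a target error below $1/10$, and consider data in the unit ball with margin $\gamma$. If $\lambda\gtrsim\gamma^2\lambda_c$, then the worst-case cost of reaching the target by continuous time SGD is $\exp(\Theta(1/\gamma^2))$, under the best data-independent choice of hyperparameters. The lower bound also holds for mini-batch SGD with small steps. When $\lambda$ is a small constant multiple of $\gamma^2\lambda_c$, polynomial cost suffices.*

The Perceptron separates the same data after at most $1/\gamma^2$ mistakes, and guessing the weights at random succeeds after $\exp(O(1/\gamma^2))$ trials. Thus, above the Villani threshold, SGD has the worst-case exponent of random guessing. The reason is the following pathwise comparison.

**Lemma 1.2 (Informal).** *For exponentially long, and on a fixed $3/7$ of our data, every gate contributes essentially no more to the margin than it would if the data term were removed from the dynamics.*

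**Organization.** Section 2 reviews earlier work and Section 3 states the results. Section 4 sets up the method, and Section 5 proves the lower bound. Section 6 lists its limitations. Appendices A to C prove the supporting lemmas, and Appendix D proves the upper bounds.

## 2 Related Work

**Review of Guarantees via Villani Functions.** The framework of Shi, Su and Jordan (2023) was applied to the squared loss by Gopalani and Mukherjee (2022) and to the logistic loss by Gopalani et al. (2024). Kumar, Jha and Mukherjee (2026) obtained bounds on the regularized population risk of Langevin Monte Carlo, in terms of a Poincaré constant. None of these theorems concerns the classification error.

**Review of Learning Halfspaces by Gradient Methods.** Without regularization, SGD on ReLU or leaky ReLU nets learns data with a margin in polynomial time (Brutzkus et al., 2018; Ji and Telgarsky, 2020; Frei et al., 2021). Under distributional assumptions, Langevin dynamics efficiently learns halfspaces even from the zero-one loss (Zhang et al., 2017).

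**Counterexamples on Separable Data.** These are the closest earlier results. Heavy regularization turns a linear method into the mean classifier (van Rooyen et al., 2015), and Long and Servedio (2022) showed that this classifier can have error $1/2$ on data with a margin. It is also classical that gradient descent on a saturating unit can fail where the Perceptron succeeds (Wittner and Denker, 1987; Brady et al., 1989). From these works we borrow the idea of one cluster pulling the weights away from another. They treat linear predictors or noiseless single units, whereas we control many coupled gates at every noise level.

**Other Lower Bounds.** Metastability theory gives escape times from a given well as the temperature tends to zero (Bovier et al., 2004). It does not show that a random start enters that well, and it does not cover the best temperature. Statistical query and complexity-theoretic bounds (Goel et al., 2020; Diakonikolas et al., 2019) concern problems that are hard in themselves, while ours is easy for the Perceptron.

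To our knowledge, no earlier result gives a tight margin dependence for these dynamics, or a lower bound that is uniform over their hyperparameters.

## 3 Setup and Main Results

**Definition 1 (The Net and the Loss).** Let $\sigma=\sigma(0)+\varphi$ with $\varphi(u)=\kappa\tanh(\kappa u)$. This is tanh for $\kappa=1$, $\sigma(0)=0$, and the sigmoid for $\kappa=\sigma(0)=1/2$. Fix a nonzero $a\in\mathbb R^p$. For $W\in\mathbb R^{p\times d}$ with rows $w_j$, put $f(x)=a^\top\sigma(Wx)$. Given data with $\|x_i\|_2\le1$ and $y_i=\pm1$, let
$$\tilde L(W)=\frac1n\sum_i\ell(y_if(x_i))+\frac\lambda2\|W\|_F^2,\qquad \ell(u)=\log(1+e^{-u}).$$
Let $\mathrm{err}(W)$ be the fraction of $i$ with $y_if(x_i)\le0$. The threshold of Gopalani et al. (2024) is
$$\lambda_c=\kappa^4\|a\|_2^2/2\ \ge\ \|a\|_2^2/32 .$$
The net is *centred* if $b_0:=\sigma(0)\sum_ja_j$ vanishes, as it always does for tanh.

**Definition 2 (The Two Dynamics).** The entries of the initial matrix are independent $\mathcal N(0,\tau_0^2)$, with $\tau_0>0$. Time is measured in units of $1/\lambda$.

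- *Continuous time SGD* at temperature $s\ge0$ is the SDE
$$dW=-\lambda^{-1}\nabla\tilde L(W)\,dt+\sqrt{s/\lambda}\,dB.$$
We put $\tau_\infty=\sqrt{s/(2\lambda)}$.
- *SGD* with step $h<1/\lambda$ is
$$W^{k+1}=(1-h\lambda)W^k-\frac hb\sum_{i\in\mathcal B_k}\nabla_W\,\ell(y_if(x_i)),$$
with independent uniform batches $\mathcal B_k$ of any size $b$. We put $\tau_\infty=0$, $t_k=-k\log(1-h\lambda)$, and $W(t)=W^k$ on $[t_k,t_{k+1})$.

**Definition 3 (The Hard Data).** In $\mathbb R^{7N+2}$ let
$$P=\gamma(e_1+18e_2),\qquad Q=\gamma(e_1-20e_2).$$
Split $\{1,\dots,7N\}$ into a set $I_P$ of size $4N$ and a set $I_Q$ of size $3N$. For $S\in\{P,Q\}$ and $i\in I_S$, let $z_i=S+e_{i+2}/2$. The data set $\mathcal D_{\gamma,N}$ consists of the $14N$ examples $(z_i,+1)$ and $(-z_i,-1)$.

For $\gamma\le1/25$ these points lie in the unit ball, and $e_1$ separates them with margin $\gamma$.

**Theorem 3.1 (Exponential Lower Bound for Classification).** *There are absolute constants $c,C,\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$, $R\ge1$, $N\ge(R/\gamma)^8$ and $T\ge1$. Run either dynamics on $\mathcal D_{\gamma,N}$, with any width and outer layer such that*
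$$\lambda\ge C\gamma^2\lambda_c,\qquad \max\{\|a\|_\infty/\lambda,\ \tau_0,\ \tau_\infty\}\le R .$$
*For SGD, assume also that $h\lambda\le(\gamma/R)^8\min\{1,\tau_0/\sqrt p\}$. Then, except with probability at most*
$$Cp^2\big(T+\log(1+\tau_\infty/\tau_0)\big)\,e^{-c/\gamma^2},\tag{3.1}$$
*we have $\mathrm{err}(W(t))\ge1/10$ for all $t\in[0,T]$. For a centred net, $1/10$ can be replaced by $1/5$.*

*Firstly,* for small margins the theorem covers the whole Villani range $\lambda>\lambda_c$, and it reaches below that range by a factor of order $\gamma^2$.

*Secondly,* the data depend on the hyperparameters only through $R$, and (3.1) does not depend on $R$. Consider the normalization $\|a\|_2=\tau_0=1$ of the synthetic experiments of Gopalani et al. (2024). There $R=32$ serves for all $\lambda\ge\lambda_c$ and $s\le1$. So one data set of size $O(\gamma^{-8})$ defeats all such nets up to exponential width.

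*Thirdly,* the conclusion holds along the whole path and fails with exponentially small probability. Early stopping and polynomially many restarts therefore do not help.

*Finally,* $\tau_0$ may be arbitrarily small. In particular we cover $\tau_0^2<s/\lambda$. For Gaussian initialization this is the square-integrability condition of Gopalani et al. (2024) relative to the Gibbs measure $\mu_s\propto e^{-2\tilde L/s}$.

### 3.1 The Exponent Is Optimal

For any data set, let $\mathrm{opt}_\gamma$ be the minimum, over unit vectors $w^\star$, of the fraction of examples with $y_i\,w^\star\!\cdot x_i<\gamma$.

**Theorem 3.2 (Classification Above the Villani Threshold).** *Let $\epsilon,\gamma\in(0,1)$ and $K>1$. Put $q=2+\log(32/\epsilon)$ and $\beta=16q^2/(\epsilon\gamma^2)$. There are a centred net of width two, a regularizer $\lambda\ge K\lambda_c$ and a temperature $s$, with $\tau_0=\tau_\infty=1$ and $\|a\|_\infty/\lambda\le\beta$, such that on every data set continuous time SGD satisfies*
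$$\mathbb E\,\mathrm{err}(W(t))\le4\,\mathrm{opt}_\gamma+\epsilon\qquad\text{for all }t\ge e^{2\beta}.$$
*If $\mathrm{opt}_\gamma=0$, the random initial net already has error at most $\epsilon$ with probability at least $\frac12e^{-2q^2/\gamma^2}$.*

The proof combines the PAC-Bayes margin argument (Langford and Shawe-Taylor, 2002) with a standard mixing bound. A specialized algorithm attains a better approximation factor in comparable time (Diakonikolas et al., 2019).

### 3.2 The Threshold Is Optimal

The next statement follows from standard strongly convex optimization. It shows that the hypothesis on $\lambda$ in Theorem 3.1 can be weakened by at most a constant factor.

**Proposition 3.3.** *Let $\epsilon,\gamma\in(0,1)$ and $q=2\log(8/\epsilon)$. Take $a_j=\pm p^{-1/2}$, half of each sign, with $\lambda=\epsilon\gamma^2\lambda_c/(2q^2)$ and $p\ge4/\lambda^2$. Put $D=pd\tau_0^2+1/\lambda$. On every data set with margin $\gamma$, the expected error is at most $\epsilon$*

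- *for SGD with $h\le\epsilon\lambda/8$, after any $k\ge\frac2{h\lambda}\log(4D/\epsilon)$ steps;*
- *for continuous time SGD with $s\le\epsilon\lambda/(4pd)$, at any time $t\ge\log(4D/\epsilon)$.*

## 4 Overview of the Method

We split the weights into a Gaussian process that ignores the data and a drift. We then confine the drift to a cone by a differential inequality. The use of such inequalities for a few summary statistics is in the spirit of Ben Arous, Gheissari and Jagannath (2020).

Throughout, $\delta$ is a sufficiently small absolute constant, and
$$\zeta=\delta\gamma^2/R .$$
The constants in $O(\delta)$, and the constant $c_0\in(0,1]$ of Lemma A.2, do not depend on $\delta$. We take $\delta\le c_0$. The constants $c,C,\gamma_0$ are chosen after $\delta$.

**The gradient.** Keep $b_0$ fixed, and change the signs of $a_j$ and $w_j$ whenever $a_j<0$. This preserves the laws of the initialization and the noise. We may therefore write
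$$f(x)=b_0+\Phi(Wx),\qquad \Phi(X)=\sum_ja_j\varphi(X_j),\qquad a_j\ge0 .$$
The two examples built from $z_i$ have margins $\Phi(Wz_i)\pm b_0$. Define
$$\theta_j=\frac{a_j}\lambda,\qquad\psi=\varphi',\qquad\rho(u)=\frac12\sum_\pm\frac1{1+e^{u\pm b_0}},\qquad r=\rho\circ\Phi .$$
Then $\theta_j\le R$, and
$$-\lambda^{-1}\nabla_{w_j}\tilde L=-w_j+\frac{\theta_j}{7N}\sum_ig_{ji}z_i,\qquad g_{ji}=r(Wz_i)\,\psi(w_j\cdot z_i)\in[0,1].\tag{4.1}$$
We use the following elementary properties.

- The function $\psi$ is even and log-concave, with $0<\psi\le1$ and $|(\log\psi)'|\le2$.
- The function $r$ is nonincreasing in each coordinate, with $r(X)+r(-X)=1$. Also $|(\log\rho)'|\le1$.

**The noise.** Without the data term, the weights would be
$$\xi(t)=e^{-t}\Big(W(0)+\sqrt2\,\tau_\infty\int_0^te^u\,dB_u\Big).$$
The entries of $\xi$ are independent centred Gaussian processes with variance
$$\tau(t)^2=e^{-2t}\tau_0^2+(1-e^{-2t})\tau_\infty^2\le R^2 .$$
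For a matrix $\xi$ with rows $\xi_j$, put
$$\hat A_j^S(\mu)=\frac1{|I_S|}\sum_{i\in I_S}r(\xi z_i)\,\psi(\xi_j\cdot z_i+\mu).$$

**Definition 4.** The matrix $\xi$ is *typical at scale $\tau$* if:

- **(T1)** $\hat A_j^Q(-\nu)\le1.02\,\hat A_j^P(\mu)+\zeta$ for all $j$ and all $0\le1.01\mu\le\nu\le R$;
- **(T2)** $\hat A_j^P(\mu)\ge c_0/(2R)$ for all $j$ and all $0\le\mu\le1$;
- **(T3)** $\Phi(\xi z_i+\delta\tau p^{-1/2}\mathbf 1)\le0$ for at least $7/15$ of the $i\in I_Q$.

Condition (T1) says that a gate which has drifted towards $P$ and away from $Q$ is pulled hardly more by an average point of $I_Q$ than by an average point of $I_P$. Since $I_P$ is the larger set, the drift persists.

**Lemma 4.1.** *Except with probability (3.1), $\xi(t)$ is typical at scale $\tau(t)$ for all $t\le T$.*

**The drift.** Define the accumulated pulls of the two clusters by $U_j(0)=V_j(0)=0$ and
$$\dot U_j+U_j=\frac1{7N}\sum_{i\in I_P}g_{ji}(W(t)),\qquad \dot V_j+V_j=\frac1{7N}\sum_{i\in I_Q}g_{ji}(W(t)).$$
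For SGD these equations hold between grid times. Both functions are $1$-Lipschitz, with values in $[0,1]$. Put
$$t_\circ=\min\{1,\tau_0/\sqrt p\},\qquad\omega(t)=\min\{1,\max\{t,t_\circ\}\}.$$
Let $\bar t=t$ in continuous time. For SGD, let $\bar t$ be the last grid time $t_k\le t$.

**Lemma 4.2.** *Except with probability $CpTe^{-c/\gamma^2}$, for all $i,j$ and all $t\le T$,*
$$\Big|w_j(t)\cdot z_i-\xi_j(\bar t)\cdot z_i-\theta_j\big(U_j(t)P+V_j(t)Q\big)\cdot z_i\Big|\le\theta_j\zeta\omega(t).$$

These lemmas are proved in Appendices B and C.

## 5 Proof of Theorem 3.1

We work on the events of Lemmas 4.1 and 4.2. The rest of the argument is deterministic. The averages $\hat A_j^S$ are evaluated at $\xi(\bar t)$.

**Step 1: An invariant cone.** We claim that for all $t\le T$,
$$V_j(t)\le0.8\,U_j(t)+2\zeta\omega(t)\qquad\text{for every }j.\tag{5.1}$$
Suppose that (5.1) holds at a time $t$. Put $V_j'=\min\{V_j,0.8U_j\}$ and
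$$\mu_j=\theta_j(U_jP+V_j'Q)\cdot P=\theta_j\gamma^2(325U_j-359V_j'),$$
$$\nu_j=-\theta_j(U_jP+V_j'Q)\cdot Q=\theta_j\gamma^2(359U_j-401V_j').$$
These are linear in $V_j'\in[0,0.8U_j]$. At the right endpoint the two brackets equal $37.8U_j$ and $38.2U_j$. Checking both endpoints gives
$$0\le1.01\mu_j\le\nu_j,\qquad 38\gamma^2\theta_jU_j\le\nu_j\le359\gamma^2\theta_jU_j\le RU_j .\tag{5.2}$$
By Lemma 4.2 and (5.1),
$$w_j\cdot z_i=\xi_j(\bar t)\cdot z_i+e_{ji}+\begin{cases}\mu_j,&i\in I_P,\\-\nu_j,&i\in I_Q,\end{cases}\qquad |e_{ji}|\le3\theta_j\zeta\omega(t)\le3\delta\gamma^2.\tag{5.3}$$
Since $\varphi$ is $1$-Lipschitz,
$$|\Phi(Wz_i)-\Phi(\xi(\bar t)z_i)|\le360\gamma^2\sum_ja_j\theta_j\le360\cdot32\,\frac{\gamma^2\lambda_c}\lambda\le\delta .$$
This is the only use of the hypothesis $\lambda\ge C\gamma^2\lambda_c$. It says that training moves the output too little for the logistic loss to shift much weight onto the misclassified points.

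By the bounds on $(\log\rho)'$ and $(\log\psi)'$, each $g_{ji}$ is now within a factor $e^{2\delta}$ of the corresponding summand of $\hat A_j^P(\mu_j)$ or $\hat A_j^Q(-\nu_j)$. Hence
$$\dot U_j+U_j\ge\tfrac47e^{-2\delta}\hat A_j^P(\mu_j),\qquad \dot V_j+V_j\le\tfrac37e^{2\delta}\hat A_j^Q(-\nu_j).\tag{5.4}$$
By (5.2) we may apply (T1). As $\frac34\cdot1.02\,e^{4\delta}\le0.8$, we obtain
$$\dot V_j+V_j\le0.8\,(\dot U_j+U_j)+\zeta .$$
If (5.1) holds on $[0,t]$, integration therefore gives
$$V_j(t)-0.8\,U_j(t)\le\zeta(1-e^{-t})\le\zeta\omega(t).$$
This is strictly stronger than (5.1), because $\omega>0$. Since (5.1) holds at time $0$, continuity proves the claim.

**Step 2: The drift is not negligible.** Whenever $U_j\le1/R$, (5.2) gives $\mu_j\le1$. Then (5.4) and (T2) give $\dot U_j+U_j\ge c_0/(4R)$. Thus $U_j$ cannot fall below the solution of $\dot U+U=c_0/(4R)$ with $U(0)=0$. That is,
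$$U_j(t)\ge\frac{c_0}{4R}(1-e^{-t})\ge\frac{c_0}{8R}\min\{1,t\}.\tag{5.5}$$

**Step 3: Comparison with the noise.** Let $i\in I_Q$. If $t\ge t_\circ$, then $\omega(t)=\min\{1,t\}$. In this case (5.2), (5.5) and $\delta\le c_0$ give $\nu_j\ge3\theta_j\zeta\omega(t)\ge|e_{ji}|$.

If $t<t_\circ$, then $\tau(\bar t)\ge\tau_0/e$, and so
$$|e_{ji}|\le3\delta\gamma^2\tau_0/\sqrt p\le\delta\tau(\bar t)/\sqrt p .$$
In both cases (5.3) yields
$$w_j(t)\cdot z_i\le\xi_j(\bar t)\cdot z_i+\delta\tau(\bar t)/\sqrt p\qquad\text{for every }j.$$
This is the formal version of Lemma 1.2.

Since $\Phi$ is nondecreasing in each coordinate, (T3) gives $\Phi(W(t)z_i)\le0$ for at least $\frac7{15}\cdot3N$ indices. This is one fifth of all $7N$ indices. For each of them, at least one of the margins $\Phi(Wz_i)\pm b_0$ is nonpositive, and both are if $b_0=0$. ∎

## 6 Conclusion

Above the Villani threshold, continuous time SGD does admit a classification guarantee. Its worst-case cost on separable data is $\exp(\Theta(1/\gamma^2))$, and the regularizer must be lowered to order $\gamma^2\lambda_c$ before the cost becomes polynomial. This is a worst-case statement for small margins, so it is consistent with the experiments of Gopalani et al. (2024).

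The lower bound has two main limitations. For discrete SGD it assumes a polynomially small step. It also needs $N\ge(R/\gamma)^8$, so it does not cover weight scales that grow quickly with the sample size. We do not know whether either restriction can be removed by using different data. The case of a trained outer layer is also open.

## Appendix A: Comparing the Pulls of Two Gaussian Clusters

We use two standard facts (Bakry et al., 2014).

- *Gaussian concentration.* If $F$ is $L$-Lipschitz and $x\sim\mathcal N(0,v^2I)$, then $\mathbb P(|F(x)-\mathbb EF|>y)\le2e^{-y^2/(2L^2v^2)}$.
- *Brascamp–Lieb.* Reweighting $\mathcal N(y,\varsigma^2)$ by a log-concave function gives a law of variance at most $\varsigma^2$.

Call $H:\mathbb R\to[0,1]$ *balanced* if it is nonincreasing and $H(u)+H(-u)=1$. Given $x\in\mathbb R^p$ and $\varsigma>0$, let $X\sim\mathcal N(x,\varsigma^2I)$. Call $(x,\varsigma)$ *$\delta$-fair* if:

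1. $\|x\|_\infty\le\delta\varsigma$;
2. for each $j$, the function $H_j(u)=\mathbb E[r(X)\mid X_j=u]$ is uniformly within $\delta$ of a balanced function;
3. $\mathbb P(\Phi(X)\le0)\ge\frac12-\delta$.

The next two lemmas hold for every sufficiently small $\delta$.

**Lemma A.1.** *(a) If $x\sim\mathcal N(0,v^2I_p)$ with $v\le41\gamma\varsigma$, then $(x,\varsigma)$ is $\delta$-fair except with probability $Cpe^{-c/\gamma^2}$.*

*(b) If $(x,\varsigma)$ is $\delta$-fair, $\|x'-x\|_2\le\delta\varsigma$ and $|\log(\varsigma'/\varsigma)|\le\delta/\sqrt p$, then $(x',\varsigma')$ is $O(\delta)$-fair.*

*Proof.* (a) Condition 1 follows from a union bound. By Pinsker's inequality, the expectation of any $[0,1]$-valued function of $X$ is a $1/\varsigma$-Lipschitz function of $x$. It is therefore within $\delta/2$ of its average over $x$, except with probability $2e^{-c/\gamma^2}$.

After averaging over $x$, the vector $X$ is a centred Gaussian. Since $\Phi$ is odd, condition 3 follows.

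For the same reason, the average $\bar H_j$ of $H_j$ over $x$ is balanced. It is also continuous on $[-\infty,\infty]$. Choose $O(1/\delta)$ points, including $\pm\infty$, so that $\bar H_j$ falls by at most $\delta/2$ between neighbours. Apply the concentration bound at these points. Since $H_j$ is monotone, this gives $\sup|H_j-\bar H_j|\le\delta$. A union bound over $j$ proves condition 2.

(b) Condition 1 is immediate. The two Gaussian laws have relative entropy $O(\delta^2)$. So they, and all their marginals, are within $O(\delta)$ in total variation. This gives conditions 2 and 3. ∎

Write $A_j(\mu;x)=\mathbb E[r(X)\psi(X_j+\mu)]$.

**Lemma A.2.** *Let $(x,\varsigma)$ and $(x',\varsigma)$ be $\delta$-fair. If $0\le1.01\mu\le\nu$, then*
$$A_j(-\nu;x')\le(1+O(\delta))\,A_j(\mu;x).$$
*If $0\le\mu\le1$ and $\varsigma\le R$, then $A_j(\mu;x)\ge c_0/R$ for an absolute constant $c_0\in(0,1]$.*

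*Proof.* Let $\Psi(y)=\mathbb E\psi(y+\varsigma G)$, with $G$ standard normal. This function is even and log-concave, so it is nonincreasing in $|y|$. A change of measure gives
$$\Psi(y)=e^{-y^2/(2\varsigma^2)}\,\mathbb E\big[\psi(\varsigma G)\cosh(yG/\varsigma)\big]\ge e^{-y^2/(2\varsigma^2)}\Psi(0).\tag{A.1}$$

We first remove the factor $r$. Let $\pi_{\mu,y}$ be $\mathcal N(y,\varsigma^2)$ reweighted by $\psi(\cdot+\mu)$, and let $H$ be balanced. By symmetry, $\pi_{0,0}(H)=1/2$. By Brascamp–Lieb,
$$|\partial_y\pi_{0,y}(H)|=\varsigma^{-2}\,|\mathrm{Cov}_{\pi_{0,y}}(H(u),u)|\le1/\varsigma .$$
For $\mu\ge0$, log-concavity makes $\psi(u+\mu)/\psi(u)$ nonincreasing in $u$. Two nonincreasing functions have nonnegative covariance, so $\pi_{\mu,y}(H)\ge\pi_{0,y}(H)$. Thus $\pi_{\mu,y}(H)\ge\frac12-\delta$ whenever $|y|\le\delta\varsigma$.

Reflection gives $\pi_{-\nu,y}(H)=1-\pi_{\nu,-y}(H)\le\frac12+\delta$. By fairness, we conclude that
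$$A_j(\mu;x)\ge(\tfrac12-2\delta)\Psi(x_j+\mu),\qquad A_j(-\nu;x')\le(\tfrac12+2\delta)\Psi(x_j'-\nu).\tag{A.2}$$

If $\mu\ge200\delta\varsigma$, then
$$|x_j'-\nu|\ge1.01\mu-\delta\varsigma\ge\mu+\delta\varsigma\ge|x_j+\mu|,$$
and so $\Psi(x_j'-\nu)\le\Psi(x_j+\mu)$. Otherwise $|x_j+\mu|\le201\delta\varsigma$, and (A.1) gives
$$\Psi(x_j'-\nu)\le\Psi(0)\le e^{(201\delta)^2/2}\,\Psi(x_j+\mu).$$
Together with (A.2), this proves the first claim.

For the second claim, the bound $|(\log\psi)'|\le2$ and (A.1) give $\Psi(x_j+\mu)\ge e^{-3}\Psi(0)$. Finally, $\Psi(0)\ge\psi(1)\,\mathbb P(|G|\le1/R)$, which is at least an absolute constant times $1/R$. ∎

## Appendix B: The Noise Stays Typical (Proof of Lemma 4.1)

**Oscillations.** Let $T'=T+\log(1+\tau_\infty/\tau_0)$. The entries of $M(t)=e^t\xi(t)$ are continuous Gaussian martingales with variance $v(t)=\tau_0^2+(e^{2t}-1)\tau_\infty^2$. The clock $t+\log(v(t)/\tau_0^2)$ increases from $0$ to at most $3T'$ on $[0,T]$. For $\Delta\le1$, cut $[0,T]$ into at most $4T'/\Delta$ cells, on each of which the clock increases by at most $\Delta$.

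Consider a cell with left endpoint $t_*$, and put $\tau_*=\tau(t_*)$. On this cell,
$$|\log(\tau(t)/\tau_*)|\le\Delta,\qquad v(t)-v(t_*)\le2\Delta\,v(t_*),$$
and
$$\xi(t)-\xi(t_*)=(e^{t_*-t}-1)\,\xi(t_*)+e^{-t}\big(M(t)-M(t_*)\big).$$
Apply the Gaussian tail bound to the first term and the reflection principle to the second. For $\|z\|_2\le1$ and $y>0$, this gives
$$\mathbb P\Big(\sup_{\text{cell}}|(\xi_j(t)-\xi_j(t_*))\cdot z|>y\tau_*\Big)\le4e^{-y^2/(16\Delta)}.\tag{B.1}$$

**The cluster centres.** Take $\Delta=\delta/p$ and $S\in\{P,Q\}$. Since $\|S\|_2\le20.5\gamma$, Lemma A.1(a) applies to $(\xi(t_*)S,\tau_*/2)$.

Next apply (B.1) with $z=S/\|S\|_2$ and $y=\delta/(41\gamma\sqrt p)$. Except with probability $4pe^{-c/\gamma^2}$, it gives $\|\xi(t)S-\xi(t_*)S\|_2\le\delta\tau_*/2$ throughout the cell. By Lemma A.1(b) and a union bound over cells, except with probability $Cp^2T'e^{-c/\gamma^2}$,
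$$(\xi(t)S,\ \tau(t)/2)\ \text{ is $O(\delta)$-fair for all }t\le T\text{ and }S\in\{P,Q\}.\tag{B.2}$$
This event depends only on the first two columns of $\xi$.

**The individual points.** Now take the finer partition with $\Delta=1/(pN)$, and put $y=\delta/(R\sqrt p)$. By (B.1), except with probability $28Np\,e^{-cN/R^2}$ per cell, every $\xi_j(t)\cdot z_i$ stays within $y\tau_*\le\delta$ of its value at $t_*$. Define
$$Y_i=\begin{cases}\xi(t_*)z_i+y\tau_*\mathbf 1,&i\in I_P,\\ \xi(t_*)z_i-y\tau_*\mathbf 1,&i\in I_Q,\end{cases}\qquad Y_i'=Y_i+4\delta\tau_*p^{-1/2}\mathbf 1\quad(i\in I_Q).$$
Let $\tilde A_j^S(\mu)$ be the average of $r(Y_i)\psi(Y_{ij}+\mu)$ over $i\in I_S$. Recall that $r$ is monotone, that $|(\log\psi)'|\le2$, and that $\tau(t)\le2\tau_*$. Throughout the cell we therefore have
$$\hat A_j^P\ge e^{-4\delta}\tilde A_j^P,\qquad \hat A_j^Q\le e^{4\delta}\tilde A_j^Q,\qquad \xi(t)z_i+\delta\tau(t)p^{-1/2}\mathbf 1\le Y_i'\quad(i\in I_Q),\tag{B.3}$$
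where the last inequality is coordinatewise.

Condition on the first two columns of the process $\xi$, and suppose that (B.2) holds. We have $\xi z_i=\xi S+\xi e_{i+2}/2$. Hence each of the families $(Y_i)_{I_P}$, $(Y_i)_{I_Q}$ and $(Y_i')_{I_Q}$ is i.i.d. Gaussian with covariance $(\tau_*/2)^2I$. By Lemma A.1(b), the parameters of each family are $O(\delta)$-fair.

Apply Hoeffding's inequality with deviation $\zeta/6$ on a grid of spacing at most $\zeta/24$ in $[-R,R]$. Since $\psi$ is $2$-Lipschitz, every $\tilde A_j^S$ is then within $\zeta/3$ of its mean, uniformly on $[-R,R]$. Apply the same inequality to the fraction of $i\in I_Q$ with $\Phi(Y_i')\le0$. These estimates fail with probability at most $C(pR/\zeta)e^{-N\zeta^2/6}$ per cell.

When they hold, Lemma A.2 and (B.3) give
$$\hat A_j^Q(-\nu)\le(1+O(\delta))\big(\hat A_j^P(\mu)+2\zeta/3\big)$$
in the range of (T1), and
$$\hat A_j^P(\mu)\ge e^{-4\delta}(c_0/R-\zeta/3)$$
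in the range of (T2). The fraction in (T3) is at least $\frac12-O(\delta)$. For small $\delta$, these three bounds imply (T1), (T2) and (T3).

Finally, $N\ge(R/\gamma)^8$ gives $N/R^2\ge\sqrt N$, $N\zeta^2\ge\delta^2\sqrt N$ and $R/\zeta\le N/\delta$. The total failure probability over the at most $4pNT'$ fine cells is thus at most
$$Cp^2T'N^2e^{-c\sqrt N}\le C'p^2T'e^{-c'/\gamma^2}.\qquad∎$$

## Appendix C: Decomposing the Weights (Proof of Lemma 4.2)

**Continuous time.** By (4.1) and variation of constants,
$$w_j(t)=\xi_j(t)+\theta_j\sum_ic_{ji}(t)z_i,\qquad c_{ji}(t)=\frac1{7N}\int_0^te^{u-t}g_{ji}(W(u))\,du\in\Big[0,\frac{\omega(t)}{7N}\Big].\tag{C.1}$$
The sum equals $U_jP+V_jQ+\frac12\sum_ic_{ji}e_{i+2}$. The error in the lemma is therefore $\theta_jc_{ji}/4$, which is at most $\theta_j\zeta\omega(t)/3$ for small $\gamma_0$.

**SGD.** Put $\eta=h\lambda$ and $N_0=(R/\gamma)^8$, so that $\eta\le t_\circ/N_0$. The update reads
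$$w_j^{k+1}=(1-\eta)w_j^k+\eta\theta_j\Big(\frac1{7N}\sum_ig_{ji}(W^k)z_i+Z_j^k\Big),$$
where the $Z_j^k$ are martingale differences of norm at most $2$. We have $\int_{t_l}^{t_{l+1}}e^{u-t_k}du=\eta(1-\eta)^{k-1-l}$. So (C.1) holds at time $t_k$ with the additional term $\theta_jE_j^k$, where
$$E_j^k=\sum_{l<k}\eta(1-\eta)^{k-1-l}Z_j^l .$$
The squares of these coefficients sum to at most $\eta^2\min\{k,1/\eta\}\le\eta\,\omega(t_k)$.

For martingale differences $d_l$ in a Hilbert space with $\|d_l\|\le b_l$, Pinelis (1994, Theorem 3.5) gives
$$\mathbb P\Big(\Big\|\sum_l d_l\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_lb_l^2}\Big).$$
Let $n_k=\omega(t_k)/\eta$, and note that $n_k\ge\max\{N_0,\min\{k,1/\eta\}\}$. Since $\zeta^2\ge\delta^2/\sqrt{N_0}$, we get
$$\mathbb P\big(\|E_j^k\|_2>\zeta\omega(t_k)/3\big)\le2e^{-\zeta^2n_k/72}\le2e^{-c\sqrt{N_0}}\,e^{-c\sqrt{\min\{k,1/\eta\}}}.$$
The sum over all $j$ and all $k\le T/\eta$ is at most $CpTe^{-c/\gamma^2}$.

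Between grid times, $U_j$ and $V_j$ each move by at most $2\eta$. This adds at most $4\eta\theta_j\le\theta_j\zeta\omega(t)/3$ to the error. The three contributions sum to the claimed bound. ∎

## Appendix D: Proofs of the Upper Bounds

**Proof of Theorem 3.2.** Take $a=(\alpha,-\alpha)$ and put $m=2\kappa\alpha$, so that $|f|\le m$. Set $\lambda=m/\beta$ and $s=2\lambda$. Then
$$\tau_\infty=1,\qquad\alpha/\lambda\le\beta,\qquad\lambda/\lambda_c=2/(\kappa^3\alpha\beta).$$
Choose $\alpha>0$ so small that $m\le1$ and $\lambda\ge K\lambda_c$.

Let $J(W)$ be the average of $(\ell(y_if(x_i))-\ell(m))/m$ over the data. Since $\ell(-m)-\ell(m)=m$, each term lies in $[0,1]$. Since $\ell(0)-\ell(m)\ge m/4$, we have $\mathrm{err}\le4J$. The Gibbs measure is $\mu_s\propto e^{-\beta J}\pi_0$, where $\pi_0$ is the standard Gaussian measure.

Let $w^\star$ attain $\mathrm{opt}_\gamma$. Let $\pi_1$ be $\pi_0$ with the two rows shifted by $qw^\star/\gamma$ and $-qw^\star/\gamma$, so that $\mathrm{KL}(\pi_1\|\pi_0)=q^2/\gamma^2$.

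Consider an example with margin at least $\gamma$. Its term in $J$ is at most $1-y_if(x_i)/m$. Under $\pi_1$ this has mean $\mathbb E[1-\tanh\kappa Y]$, for a Gaussian $Y$ with mean at least $q$ and variance at most $1$. That mean is at most
$$2\,\mathbb Ee^{-2\kappa Y}\le2e^{2-q}=\epsilon/16 .$$
The measure $\mu_s$ minimizes $\beta\,\mathbb E_\pi J+\mathrm{KL}(\pi\|\pi_0)$ over probability measures $\pi$. Hence
$$\mathbb E_{\mu_s}J\le\mathbb E_{\pi_1}J+\frac{q^2}{\beta\gamma^2}\le\mathrm{opt}_\gamma+\frac\epsilon8 .$$

By the Holley–Stroock principle, reweighting $\pi_0$ by $e^{-\beta J}$ with $0\le J\le1$ leaves a spectral gap of at least $e^{-\beta}$ (Bakry et al., 2014, Section 4.2). Also $d\pi_0/d\mu_s\le e^\beta$. For $t\ge e^{2\beta}$, the law of $W(t)$ is therefore within
$$\exp(\beta/2-te^{-\beta})\le e^{-\beta/2}\le\epsilon/2$$
of $\mu_s$ in total variation. This proves the first claim.

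If $\mathrm{opt}_\gamma=0$, Markov's inequality gives $\pi_1(\mathrm{err}\le\epsilon)\ge3/4$. The second claim follows by Cauchy–Schwarz, since $\mathbb E_{\pi_0}(d\pi_1/d\pi_0)^2=e^{2q^2/\gamma^2}$. ∎

**Proof of Proposition 3.3.** The Hessian of the data term is a positive semidefinite matrix of norm at most $\kappa^4/4$, plus a matrix of norm at most $\|a\|_\infty\sup|\sigma''|\le\lambda/2$. Hence $\frac\lambda2I\preceq\nabla^2\tilde L\preceq I$. Let $W^*$ be the minimizer.

Let $w^\star$ be a unit separator with margin $\gamma$, and consider the weights $w_j=qa_jw^\star/(\kappa^2\gamma)$. All their preactivations lie in $[-1,1]$, and $\varphi(u)\ge\kappa^2u/2$ on $[0,1]$. So all margins are at least $q/2$, and
$$\tilde L(W^*)\le e^{-q/2}+\frac{\lambda q^2}{4\lambda_c\gamma^2}=\frac\epsilon4 .$$
Consequently $\mathbb E\|W(0)-W^*\|_F^2\le D$, and
$$\mathrm{err}(W)\le2\tilde L(W)\le\epsilon/2+\|W-W^*\|_F^2 .$$

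A full gradient step contracts distances by a factor $1-h\lambda/2$, and the stochastic gradient has variance at most $1$. For SGD this gives
$$\mathbb E\|W^k-W^*\|_F^2\le e^{-kh\lambda/2}D+2h/\lambda .$$
In continuous time, Itô's formula gives
$$\mathbb E\|W(t)-W^*\|_F^2\le e^{-t}D+spd/\lambda .$$
Under the stated conditions, both bounds are at most $\epsilon/2$. ∎
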